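# Learning Perturbed Symbolic Automata over High-Dimensional Alphabets from Gaussian Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of symbolic automata over the alphabet $\mathbb R^d$ when no queries are available. Fix constants $k$ and $c$, and let $d\ge k(k+1)$. The target has at most $d^c$ states, each of which selects its successor by an arbitrary function of $k$ linear inequalities. An adversary chooses the automaton, with normal vectors of length at most one, and these vectors are then perturbed by Gaussian noise of magnitude $\sigma$. We show that the perturbed target can be learned with error $\varepsilon$ from labeled words of $\ell$ independent standard Gaussian letters, in time polynomial in $d$, $\ell$, $1/\sigma$ and $1/\varepsilon$. The learner sees one possibly noisy label per word, and returns a deterministic automaton with $k$ inequalities per state. If local pseudorandom generators with polynomial stretch exist, the result fails without the perturbation, without the independence of the letters, or without a bound on the number of inequalities.

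## Introduction

This paper contributes an algorithm that learns symbolic automata over $\mathbb R^d$ without a teacher, in time polynomial in the dimension. It applies when the letters are independent Gaussian vectors, every state evaluates a bounded number of linear inequalities, the number of states is polynomial in $d$, and the normals of the inequalities have been slightly perturbed at random. The transition graph, the accepting states and the constant terms of the inequalities are arbitrary. States may be exponentially hard to reach or to tell apart, and the label may depend on every letter of a long word.

Mens and Maler [MM15] adapted Angluin's algorithm [Ang87] to automata in which each state has its own partition of a large numerical alphabet. Their learner asks membership queries and receives minimal counter-examples. They ended by proposing to replace this teacher by random sampling, with an approximate criterion of success [Val84]. The equivalence oracle was removed in [MM17], and query learning was extended to general guard algebras in [DD17, AD18]. All these algorithms choose the words whose labels they see. The passive learners of [FFZ23, HL26] handle interval guards, and their guarantees require the data to contain a characteristic sample.

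There is a good reason for this state of affairs. Learning from random words is cryptographically hard already for two letters and the uniform distribution [DV21]. Cheng [Che26] has recently given a polynomial-time learner for classical automata with a *random* transition table. Our transition graph is adversarial, and we rely instead on a feature of the symbolic model: partitions belong to states. After a perturbation, different states look at the letter from slightly different directions, and a direction can serve as the signature of a state. The difficulty is that these directions are unknown. There are exponentially many candidates, and a direction used early in a word may have no visible effect until the rest of the computation has been understood.

We use smoothed analysis [ST04], which Kalai and Teng [KT08] applied to decision trees under perturbed distributions. The closest results in high dimension concern neural networks. Networks with one hidden layer and non-degenerate or perturbed weights can be learned by decomposing tensors of expected derivatives [JSA15, ATV21]. With one more layer, learning is hard even for perturbed weights and Gaussian inputs [DSV23]. Spectral methods handle several sequential models [HKZ12, SA16, RLP19], under rank or conditioning assumptions on the dynamics. Our targets apply $\ell$ discontinuous steps in succession, and we assume nothing about their dynamics.

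Several of our tools have precedents. Expected derivatives come from [JSA15], and the search for weight vectors as rank-one elements of a space of derivatives from [FVD21]. Proposition 2.6 is a bound of the kind developed in [BCMV14, BESV24], for which we give a direct proof. Building nested subspaces by successive projections is the method of the tensor-train decomposition [Ose11] and its sketched variants [HHL+22]. The new steps are an identity that isolates one inequality of one state (Lemma 3.3), and the consequence that low-degree moments of *single* letters control all the residuals of the language (Theorem 4.2).

Section 1 fixes the learning model. Section 2 defines the automata, states the main theorem and extracts what we need from the perturbation. Section 3 treats functions of one letter, and Section 4 introduces an observation table whose rows can be estimated without queries. Section 5 gives the algorithm and its analysis. Section 6 discusses its cost and proves the hardness results, and we close with open questions.

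## 1. Learning from Random Examples

Let $\Sigma=\mathbb R^d$ carry the standard Gaussian density $\varphi$. A *random word* has independent letters with this density, and all $L^1$ and $L^2$ norms refer to this law. Fix a length $\ell$. An *example* for a language is a random word $x\in\Sigma^\ell$ together with a label $y$. The label is $+1$ for members and $-1$ for non-members, except that it is flipped independently with an unknown probability $\nu<1/2$. The *error* of a hypothesis is the probability that it misclassifies a random word of length $\ell$.

We write $\mathrm{Sym}^r(\mathbb R^m)$ for the symmetric tensors of order $r$, with the Euclidean norm. For a matrix $Y$ and a tensor $T$, the product $YT$ applies $Y$ to the last index, while $Y^{\otimes r}T$ applies it to all $r$ indices.

Derivatives are taken in the sense of distributions. For a polynomial $p$ and a tempered distribution $U$, the symbol $\mathbb E[pU]$ denotes the value of $U$ on $p\varphi$. For a bounded function $F$ this gives
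$$\mathbb E[p\,\nabla^mF]=(-1)^m\int F\,\nabla^m(p\varphi).\tag{1}$$
Each entry of this tensor equals $\mathbb E[p'F]$ for an explicit polynomial $p'$ of degree at most $\deg p+m$. It can therefore be estimated from noisy values of $F$.

We need one result from analysis. A standard Gaussian measure conditioned on a convex set with non-empty interior satisfies the Gaussian isoperimetric inequality [BL96, Caf00]. In particular, a set of measure at most $1/2$ has measure at most $C_0$ times its boundary measure, where $C_0$ is an absolute constant. Integrating over level sets gives the following form.

**Fact 1.1.** *Let $P$ be a convex polyhedron with non-empty interior in a Euclidean space with standard Gaussian measure. Let $g$ be constant on the cells of a finite arrangement of hyperplanes, and let $t$ be a median of $g$ on $P$. Then $\mathbb E[\mathbf 1_P\,|g-t|]$ is at most $C_0$ times the integral of the absolute jump of $g$ over the hyperplanes, taken in the interior of $P$ against Gaussian surface measure.*

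## 2. Symbolic Automata

A *test* is an inequality $w\cdot a\ge\theta$ on a letter $a$. We call $w$ its *normal* and $\theta$ its *constant*.

**Definition 2.1 ($k$-Test Automaton).** A $k$-test automaton is a deterministic automaton over $\Sigma$ with a finite set $Q$ of states and a transition function $\delta$. Every state $q$ has $k$ tests, and $\delta(q,a)$ depends only on their outcomes on $a$. We denote by $W_q$ the $d\times k$ matrix of the normals of $q$.

Each state thus partitions the alphabet into at most $2^k$ polyhedra. A state is free to ignore some of its tests.

**Definition 2.2 (Perturbation).** Let all normals have length at most $1$, and let $0<\sigma\le1$. The $\sigma$-perturbation of the automaton adds to every normal an independent vector with law $N(0,\sigma^2I/d)$. Nothing else changes.

**Theorem 2.3 (Main Theorem).** *Fix integers $k,c\ge1$. There is an algorithm with the following property. It is given $d\ge k(k+1)$, $n\le d^c$, $\ell$, $\sigma$ and $\varepsilon\in(0,1)$. It receives examples, with noise rate $\nu\le(1-\varepsilon)/2$, for the $\sigma$-perturbation of an arbitrary $k$-test automaton with $n$ states. It runs in time polynomial in $d$, $\ell$, $1/\sigma$ and $1/\varepsilon$, and returns a $k$-test automaton with $O(n\ell^2/\varepsilon^2)$ states. With probability at least $1-\varepsilon$ over the perturbation, the examples and its own choices, the error with respect to the perturbed automaton is at most $\varepsilon$.*

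**Example 2.4.** Take two states, *even* (accepting) and *odd*. Each switches to the other when the first coordinate of the letter is non-negative. For $\ell\ge2$ the label is independent of any single letter.

After a perturbation the states have different normals $w_{\rm e}$ and $w_{\rm o}$. If $\sigma$ is much smaller than $1/\ell$, the label is still almost always a parity of $\ell$ signs. Yet, without label noise,
$$\mathbb E[y\mid a_\ell=a]=\mathbf 1[w_{\rm o}\cdot a\ge0]-\mathbf 1[w_{\rm e}\cdot a\ge0],$$
so the last letter reveals both normals. Each earlier letter remains independent of $y$. It becomes informative only when $y$ is multiplied by a suitable function of all the letters after it. Our algorithm will accordingly work backwards. ∎

The perturbation is used only to establish inequality (2) below.

**Definition 2.5 (Generic Automaton).** Let $r\ge 1$ and $\kappa\ge1$. A $k$-test automaton is $(r,\kappa)$-generic if its normals are unit vectors, its constants lie in $[-\kappa,\kappa]$, and every family of tensors $S_q\in\mathrm{Sym}^r(\mathbb R^k)$ satisfies
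$$\max_q\|S_q\|\le\kappa\,\Big\|\sum_qW_q^{\otimes r}S_q\Big\|.\tag{2}$$

**Proposition 2.6 (Perturbation Separates the States).** *For all $k,c$ there is an $r$ such that the following holds whenever $d\ge k(k+1)$ and $n\le d^c$. With probability at least $1-\varepsilon$, the perturbed normals, rescaled to unit length, satisfy (2) with $\kappa$ polynomial in $d/(\sigma\varepsilon)$.*

*Proof.* Choose $k$ disjoint groups of $d'=\lfloor d/k\rfloor\ge k+1$ coordinates. The dimension of the forms of degree $r_0$ in $d'$ variables, divided by the corresponding dimension for $k$ variables, is
$$\prod_{i=0}^{r_0-1}\frac{d'+i}{k+i}.$$
For each $d$ this increases to infinity with $r_0$. For $r_0=c+1$ it exceeds $d^c$ for all but finitely many $d$. Hence some constant $r_0$ makes it exceed $d^c$ for every admissible $d$. Put $r=kr_0$.

Fix a state $q$ and condition on the normals of the other states. By counting dimensions, for each $j\le k$ there is a non-zero form $P_j$ of degree $r_0$ in the variables of group $j$ that vanishes on the range of $W_{q'}$ for all $q'\ne q$. Scale it so that $|P_j|\le1$ on the unit ball and $P_j(v_j)=1$ for a unit vector $v_j$ supported on group $j$. Let $V$ have columns $v_1,\dots,v_k$.

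Every monomial $z^\alpha$ of degree $r$ in $k$ variables has some $\alpha_j\ge r_0$. Choose such a $j$ and set
$$P_\alpha(a)=P_j(a)\,(v_j\cdot a)^{\alpha_j-r_0}\prod_{i\ne j}(v_i\cdot a)^{\alpha_i}.$$
Then $P_\alpha(Vz)=z^\alpha$. For a $d\times k$ matrix $W$, let $\Gamma(W)$ be the square matrix whose $(\alpha,\beta)$ entry is the coefficient of $z^\beta$ in $P_\alpha(Wz)$. Its determinant is a homogeneous polynomial in $W$ of some constant degree $m$, and $\det\Gamma(V)=1$.

We can write $W_q=W'+tV$, where $t\sim N(0,\sigma^2/(dk))$ is independent of $W'$. By homogeneity, $\det\Gamma(W'+tV)$ is a monic polynomial of degree $m$ in $t$. Its absolute value is at least $\rho^m$ unless $t$ is within $\rho$ of a complex root, an event of probability at most $m\rho\sqrt{dk}/\sigma$. Choose $\rho$ to make this $\varepsilon/(2n)$. By Markov's inequality, $\|W_q\|$ is polynomially bounded except with probability $\varepsilon/(2n)$.

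Outside these two events, Cramer's rule bounds $\Gamma(W_q)^{-1}$ polynomially. For each $\beta$, a combination of the $P_\alpha$ therefore gives a form $\langle Z,a^{\otimes r}\rangle$, with $Z$ symmetric and of polynomial norm, that equals $z^\beta$ at $a=W_qz$ and vanishes on the ranges of the other $W_{q'}$. Consequently $\langle Z,\sum_{q'}W_{q'}^{\otimes r}S_{q'}\rangle$ is the entry of $S_q$ indexed by $\beta$.

A union bound over $q$ proves (2) for the perturbed normals. Rescaling them multiplies $\kappa$ by at most the $r$-th power of their greatest length. ∎

In Sections 3–5 the target is an $(r,\kappa)$-generic automaton with $n$ states. Constants depend only on $k$ and $r$. *Polynomial* means polynomial in $n,d,\ell,\kappa$ and in any further parameters that we name. We put $R=4r+k$.

## 3. Sums of Guards

The learner does not know the state in which a letter is read. It therefore observes the guards of all the states superposed.

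**Definition 3.1 (Guard Sum).** A guard sum is a function $F=\sum_{q\in Q}G_q$ on $\Sigma$, where each $G_q$ is a real function of the outcomes of the tests of $q$.

Consider one summand $G=G_q$, with tests $w_j\cdot a\ge\theta_j$. Write $z=W_q^{\mathsf T}a$ and $\chi_j=\mathbf 1[z_j\ge\theta_j]$, so that $G(a)=\psi(z)=\Psi(\chi)$ for suitable $\psi$ and $\Psi$. By (2), the least singular value of $W_q$ is at least $1/\kappa$. In particular $z$ has a density.

Let $\Delta_j\Psi$ be the value of $\Psi$ at $\chi_j=1$ minus its value at $\chi_j=0$. For a non-empty set $I\subseteq\{1,\dots,k\}$, let $\Delta_I=\prod_{j\in I}\Delta_j$ and $\partial_I=\prod_{j\in I}\partial/\partial z_j$. Let $\rho_I$ be the density of $z_I$ at $\theta_I$. The *face moment* of $G$ at $I$ is
$$\mu_I(G)=\mathbb E[\partial_I\psi(z)]=\rho_I\;\mathbb E[\Delta_I\Psi(\chi)\mid z_I=\theta_I].$$
One face moment may vanish through cancellation. The next lemma shows that a test can be dropped if all the face moments involving it are small.

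**Lemma 3.2 (Dropping Tests).** *For every $J\subseteq\{1,\dots,k\}$ there is a function $G^J$ of the outcomes of the tests in $J$, with $|G^J|\le\max|G|$, such that*
$$\mathbb E|G-G^J|\le C\sum_{I\not\subseteq J}|\mu_I(G)|.$$
*The constant $C$ depends only on $k$.*

*Proof.* Let $A_I=\rho_I\,\mathbb E[\,|\Delta_I\Psi|\mid z_I=\theta_I]$. Conditioned on the flat $z_I=\theta_I$, the letter is a standard Gaussian vector of that flat. There the function $\Delta_I\Psi$ jumps only across the hyperplanes $z_j=\theta_j$ with $j\notin I$, and the jump is $\Delta_{I\cup\{j\}}\Psi$.

The Gaussian surface measure of such a hyperplane in the flat is $\rho_{I\cup\{j\}}/\rho_I$ times the conditional standard deviation of $z_j$, which is at most $1$. The mean deviation from the mean is at most twice that from a median. So Fact 1.1, applied to the whole flat, gives
$$A_I\le|\mu_I(G)|+2C_0\sum_{j\notin I}A_{I\cup\{j\}}.$$
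By downward induction on $I$, the quantity $A_{\{j\}}$ is at most a constant times $\sum_{I\ni j}|\mu_I(G)|$.

The tests in $J$ cut $\Sigma$ into convex cells. On each cell let $G^J$ be a median of $G$. Summing Fact 1.1 over the cells gives $\mathbb E|G-G^J|\le C_0\sum_{j\notin J}A_{\{j\}}$. ∎

We now extract a single face moment, together with a single normal, from the superposition.

**Lemma 3.3 (Isolating a Test).** *Let $q$ be a state with normals $w_1,\dots,w_k$, and let $j\in I$. There is a polynomial $p$ of degree less than $3r+k$ and of polynomial $L^2$ norm such that every guard sum satisfies*
$$\mathbb E[p\,\nabla^{r+1}F]=\mu_I(G_q)\;w_j^{\otimes(r+1)}.\tag{3}$$

*Proof.* By (2), the map sending $\sum_{q'}W_{q'}^{\otimes r}S_{q'}$ to the entry $(j,\dots,j)$ of $S_q$ is a well-defined linear functional of norm at most $\kappa$. Represent it by $Z\in\mathrm{Sym}^r(\mathbb R^d)$ with $\|Z\|\le\kappa$. By the chain rule, the operator $\langle Z,\nabla^r\rangle$ annihilates $G_{q'}$ for $q'\ne q$ and acts on $G_q=\psi(z)$ as $\partial_j^r$.

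Let $u_1,\dots,u_k$ be the dual basis of $w_1,\dots,w_k$ in their span. These vectors have length at most $\kappa$. The operator
$$\mathcal D=\langle Z,\nabla^r\rangle\prod_{i\in I\setminus\{j\}}(u_i\cdot\nabla)$$
satisfies $\mathcal DF=\partial_j^r\partial_{I\setminus\{j\}}\psi(z)$. Hence
$$\nabla^{r+1}\mathcal DF=\sum_{i_0,\dots,i_r}w_{i_0}\otimes\dots\otimes w_{i_r}\;\,\partial_{i_0}\cdots\partial_{i_r}\,\partial_j^r\,\partial_{I\setminus\{j\}}\psi(z).\tag{4}$$

The function $\psi$ is a linear combination of products of factors $H(z_i-\theta_i)$ with distinct $i$, where $H$ is the Heaviside function. We have $t^{2r}H^{(m)}(t)=0$ for $1\le m\le2r$, and $t^{2r}H^{(2r+1)}(t)=(2r)!\,H'(t)$.

Every term of (4) is differentiated at least once in $z_j$. Only the term with $i_0=\dots=i_r=j$ is differentiated $2r+1$ times in $z_j$. With $p_0(a)=(w_j\cdot a-\theta_j)^{2r}/(2r)!$ it follows that
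$$p_0\,\nabla^{r+1}\mathcal DF=w_j^{\otimes(r+1)}\,\partial_I\psi(z).$$
Take expectations and move $\mathcal D$ onto $p_0\varphi$ by integration by parts. This gives (3) with $p=\pm\mathcal D(p_0\varphi)/\varphi$. This polynomial has degree at most $2r+r+k-1$, and its coefficients are polynomially bounded. ∎

Let $\mathcal H$ be the set of orthonormal Hermite polynomials on $\mathbb R^d$ of degrees $1,\dots,R$. It has fewer than $(d+1)^R$ elements.

**Corollary 3.4 (No Cancellation).** *There is a polynomially bounded $K\ge1$ such that every guard sum satisfies*
$$\sum_q\mathbb E|G_q-\mathbb EG_q|\le K\sum_{h\in\mathcal H}|\mathbb E[hF]|.$$

*Proof.* Adding a constant to one summand changes neither side, so assume $\mathbb EF=0$. Pair (3) with $w_j^{\otimes(r+1)}$ and use (1). This expresses $\mu_I(G_q)$ as $\mathbb E[p'F]$, where $p'$ has degree at most $R$ and polynomial norm. Expand $p'$ in Hermite polynomials and apply Lemma 3.2 with $J=\emptyset$. ∎

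Identity (3) also leads to an algorithm. The polynomial $p$ is unknown, but we can find a substitute by convex optimization after guessing just $k+1$ numbers. The summands may have arbitrarily different sizes, which matters because they will be weighted by the probabilities of the states.

**Proposition 3.5 (Learning Guard Sums).** *Let $F_b=\sum_qG_{b,q}$, for $b=1,\dots,M$, be guard sums with $|G_{b,q}|\le1$. Suppose that for each $b$ we can sample pairs $(a,y)$ with $a$ standard Gaussian, $\mathbb E[y\mid a]=F_b(a)$ and $\mathbb E[y^2\mid a]\le1$. Let $0<\xi<1$. In time polynomial also in $M$ and $1/\xi$, we can compute a list $L$ of tests and functions $\widehat F_b$ such that, with probability at least $1-\xi$:*

*(a) For each state $q$ there are $k$ tests in $L$ such that every $G_{b,q}$ is within $\xi$, in $L^1$, of a function of their outcomes.*

*(b) Each $\widehat F_b$ is a linear combination of products of at most $k$ indicators of tests in $L$, and $\|\widehat F_b-F_b\|_2\le\xi$.*

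*Proof.* Put $\xi'=\xi^2/(8n^2)$. Call test $j$ of state $q$ *relevant* if $|\mu_I(G_{b,q})|\ge\xi'/(2^{k+1}C)$ for some $b$ and some $I\ni j$. By Lemma 3.2, every $G_{b,q}$ is within $\xi'/2$ in $L^1$ of a function of the relevant tests of $q$, bounded by $1$.

Define $\mathcal L_b(p)=\mathbb E[p\nabla^{r+1}F_b]$ on polynomials of degree less than $3r+k$. By (1), these linear maps have polynomial norm. By Lemma 3.3, there is a polynomial bound $B$ such that every relevant normal $w$ satisfies
$$w^{\otimes(r+1)}=\mathcal L_b(p^*)\quad\text{for some $b$ and some $p^*$ with }\|p^*\|_2\le B.\tag{5}$$

*The search.* Draw a $(k+1)\times d$ matrix $X$ with independent standard Gaussian entries. Consider the subspaces $\operatorname{range}(W_q)+\mathbb Rw$, where $q$ is any state and $w$ is any normal of the automaton. There are at most $kn^2$ of them, each of dimension at most $k+1$. On each, the least singular value of $X$ is below $t$ with probability $O(t)$. After enlarging $B$ polynomially, we thus have with probability at least $1-\xi/3$ that
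$$\|X\|\le B,\qquad\|Xv\|\ge\|v\|/B\quad\text{on all these subspaces.}\tag{6}$$

For $s\in\mathbb R^{k+1}$ with $1/B\le\|s\|\le B$, and a tensor $T$ of order $r+1$, define
$$Y_s=\Big(I-\frac{ss^{\mathsf T}}{\|s\|^2}\Big)X,\qquad x_s=\frac{X^{\mathsf T}s}{\|s\|^2},\qquad \operatorname{cost}_s(T)=\|Y_sT\|+\big|\langle T,x_s^{\otimes(r+1)}\rangle-1\big|.$$

Let $\tau$ be an inverse polynomial, to be fixed below. By (1) and Chebyshev's inequality, polynomially many samples give estimates $\widehat{\mathcal L}_b$ that are all within $\tau$ in operator norm, with probability at least $1-\xi/3$.

For every $b$ and every $s$ in a $\tau$-net of the shell $1/B\le\|s\|\le B$, minimize $\operatorname{cost}_s(\widehat{\mathcal L}_b(p))$ over $\|p\|_2\le B$, to accuracy $\tau$. This is a convex problem, and the net has polynomial size. Contract $r$ indices of the resulting tensor $\widehat{\mathcal L}_b(p)$ with $x_s$. If the vector obtained is non-zero, normalize it and record it as a *candidate*.

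*Every relevant normal is found.* Call a quantity *small* if it is at most $\tau$ times a polynomial that does not depend on $\tau$. Take $w$ and $b$ as in (5). Let $s^*=Xw$, which lies in the shell, and let $s$ be a net point within $\tau$ of it. Write $Y=Y_{s^*}$.

We have $Yw=0$ and $x_{s^*}\cdot w=1$, so $\operatorname{cost}_{s^*}(\mathcal L_b(p^*))=0$. Replacing $s^*$ by $s$ and $\mathcal L_b$ by its estimate changes the cost by a small amount, uniformly over $\|p\|_2\le B$. For the computed $p$, the tensor $T=\mathcal L_b(p)$ therefore has small $\operatorname{cost}_{s^*}$.

By the chain rule, $T=\sum_qW_q^{\otimes(r+1)}S_q$ with $S_q\in\mathrm{Sym}^{r+1}(\mathbb R^k)$. Apply (2) separately for each value of the last index of $YT$. This yields
$$\|(YW_q)S_q\|\le\kappa\|YT\|\quad\text{for every }q.$$
Let $P$ be the orthogonal projection onto $w^\perp$. For $v\in\operatorname{range}(W_q)$, (6) gives
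$$\|Yv\|=\min_t\|X(v-tw)\|\ge\|Pv\|/B.$$
Applying this along the last index gives $\|(PW_q)S_q\|\le B\kappa\|YT\|$. Since $\|W_q\|\le\sqrt k$, we conclude that
$$\|PT\|\le nk^{r/2}B\kappa\,\|YT\|,$$
which is small.

The tensor $T$ is symmetric, so the same bound holds with $P$ applied to any index. Projecting the indices onto $w$ one after another shows that $T$ is within $(r+1)\|PT\|$ of $t\,w^{\otimes(r+1)}$ for some $t$. The second term of the cost forces $|t-1|$ to be small. The candidate is therefore at a small distance from $w$.

*The list and the regression.* Let $L$ contain one arbitrary test, and all tests whose normal is a candidate and whose constant lies on a grid of step $\tau$ in $[-\kappa,\kappa]$. For any $t>0$, two tests with unit normals disagree with probability at most $t+|\theta-\theta'|+\|w-w'\|/t$. We can thus choose $\tau$ so that each relevant test disagrees with some test of $L$ with probability at most $\xi'/(4k)$.

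Substitute these tests in the approximations given by Lemma 3.2. We obtain functions $G'_{b,q}$, bounded by $1$, with $\mathbb E|G_{b,q}-G'_{b,q}|\le\xi'$. This proves (a).

The sum $F'_b=\sum_qG'_{b,q}$ satisfies $\|F_b-F'_b\|_2^2\le2n^2\xi'=\xi^2/4$. It is a combination of products of at most $k$ indicators from $L$, with coefficients of total absolute value at most $3^kn$. Over all such combinations $\widehat F$, minimize the convex function
$$\mathbb E[\widehat F^2]-2\,\mathbb E[y\widehat F]=\|\widehat F-F_b\|_2^2-\|F_b\|_2^2.$$
This quadratic function has polynomially many coefficients. Their empirical estimates approximate it within $\xi^2/4$ on the whole feasible set, for all $b$, with probability at least $1-\xi/3$. Minimizing the empirical version to accuracy $\xi^2/4$ proves (b). ∎

## 4. Symbolic Observation Tables

Let $f(x)=\mathbb E[y\mid x]$, so that $f$ is $1-2\nu$ times the $\pm1$ classification function. For a prefix $u$ of length $i$, the *residual* $f_u$ is the function $v\mapsto f(uv)$ on $\Sigma^{\ell-i}$. It depends only on the state reached by $u$. Let $\pi_i(q)$ be the probability that a random prefix of length $i$ reaches $q$.

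In a classical observation table the rows are residuals. We cannot estimate these directly, since no non-empty prefix occurs twice in the sample. Our rows are instead signed averages of residuals, with weights that depend on just one letter.

**Definition 4.1 (Observation Table).** A *weight* of level $i$ is a function $\omega$ of $u=a_1\cdots a_i$ that is either the constant $1$ or has the form $h(a_j)$, with $h\in\mathcal H$ and $j\le i$. The table of level $i$ consists of the functions
$$\mathrm{row}_\omega=\mathbb E_u[\omega(u)f_u]\in L^2(\Sigma^{\ell-i}).$$

Each table has at most $D=\ell(d+1)^R$ rows. The next theorem says that any linear relation that nearly holds for these rows also nearly holds for a typical residual.

**Theorem 4.2 (Residuals from Rows).** *For an $(r,\kappa)$-generic target, every bounded linear map $\Lambda$ from $L^2(\Sigma^{\ell-i})$ to a Hilbert space satisfies*
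$$\mathbb E_u\|\Lambda f_u\|\le K\sum_\omega\|\Lambda\,\mathrm{row}_\omega\|,$$
*where $K$ is the bound of Corollary 3.4.*

*Proof.* Suppose first that $\Lambda$ is real-valued. Consider the martingale $M_j=\mathbb E[\Lambda f_u\mid a_1,\dots,a_j]$, which goes from $M_0=\Lambda\,\mathrm{row}_1$ to $M_i=\Lambda f_u$. Since the letters are independent, $M_j$ is a function $m_j$ of the state reached after $j$ letters.

Fix $j$ and put $G_q(a)=\pi_{j-1}(q)\,m_j(\delta(q,a))$. Then
$$\mathbb E|M_j-M_{j-1}|=\sum_q\mathbb E|G_q-\mathbb EG_q|.$$
The guard sum $F=\sum_qG_q$ is the function $a\mapsto\mathbb E[\Lambda f_u\mid a_j=a]$. Hence $\mathbb E[hF]=\Lambda\,\mathrm{row}_{h(a_j)}$ for $h\in\mathcal H$. Corollary 3.4 and summation over $j$ give the claim.

In general, all the vectors concerned lie in a space of dimension at most $n$. Apply the real case to $\langle g,\Lambda(\cdot)\rangle$, where $g$ is a standard Gaussian vector of this space. Then average over $g$, using $\mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|$. ∎

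## 5. Learning Languages over High-Dimensional Alphabets

The algorithm makes two passes from the end of the word to its beginning.

The first pass constructs, for each level $i$, a space $V_i$ of dimension at most $D$ that nearly contains the typical residuals. Suppose that $V_{i+1}$ is known. The coordinates of a row of level $i$ along $V_{i+1}$ are functions of the letter $a_{i+1}$. They turn out to be guard sums, so we can learn them, and the estimated rows span $V_i$.

At level $0$ this yields a predictor for the target. The second pass uses the predictor as a membership oracle and assembles a deterministic automaton from the tests found along the way.

We put $\alpha=\varepsilon^2/(14\ell)$. The accuracy $\xi$ is an inverse polynomial that we fix after Lemma 5.1.

> **Procedure 1: Fill the tables**
>
> 1. Let $V_\ell=\mathbb R$, the space of functions of the empty word.
> 2. For $i=\ell-1,\dots,0$, with $(e_b)$ an orthonormal basis of $V_{i+1}$:
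>    - For each weight $\omega$ of level $i$ and each $b$, turn fresh examples $(uav,y)$ with $|u|=i$ into pairs $\big(a,\;y\,\omega(u)\,e_b(v)\big)$.
>    - Apply Proposition 3.5 to these at most $D^2$ sources, with accuracy $\xi$. Call the results $L_i$ and $\widehat F_{\omega,b}$.
>    - Set $\widehat{\mathrm{row}}_\omega(av)=\sum_b\widehat F_{\omega,b}(a)\,e_b(v)$.
>    - Orthonormalize these functions in turn, skipping any that is within $\xi$ of the span of those already kept. Let $V_i$ be the resulting space.
> 3. Return the lists $L_i$ and the sign $g$ of the only estimated row of level $0$.

The use of Proposition 3.5 is legitimate. The new label has conditional second moment $1$, by independence of $u$, $a$ and $v$. Write $f_{q'}$ for the residual of state $q'$ at level $i+1$. The conditional mean of the new label is
$$F_{\omega,b}(a)=\sum_q\mathbb E\big[\omega(u)\mathbf 1[u\text{ reaches }q]\big]\;\langle f_{\delta(q,a)},e_b\rangle.\tag{7}$$
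This is a guard sum whose summands are bounded by $1$. With probability at least $1-\ell\xi$ all calls succeed, and we assume so in the next two lemmas.

Given a state $q$ and a level $i$, take the $k$ tests of $L_i$ supplied by Proposition 3.5(a). Draw a letter $a$. Then draw $a'$ from the Gaussian law conditioned on having the same outcomes as $a$ on these tests. Let $\beta_i(q)$ be the probability that a random suffix of length $\ell-i-1$ is classified differently from $\delta(q,a)$ and from $\delta(q,a')$.

**Lemma 5.1 (Errors Add Up).** *Let $\zeta=2\ell KD^2\xi$ and $\nu\le(1-\varepsilon)/2$. The error of $g$ is at most $\zeta/\varepsilon^2$, and for every $i<\ell$,*
$$\sum_q\pi_i(q)\beta_i(q)\le(\zeta+nD\xi)/\varepsilon^2.$$

*Proof.* Let $E_i$ be the mean of $\operatorname{dist}(f_u,V_i)^2$ over prefixes $u$ of length $i$. Thus $E_\ell=0$. Let $\Pi$ be the orthogonal projection onto $L^2(\Sigma)\otimes V_{i+1}$, a space that contains $V_i$. This projection acts separately for each value of the first letter, so
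$$\mathbb E\|f_u-\Pi f_u\|^2=E_{i+1}.$$

Let $\Lambda$ be $\Pi$ followed by the orthogonal projection onto $V_i^\perp$. By Pythagoras,
$$E_i=E_{i+1}+\mathbb E\|\Lambda f_u\|^2.$$
We have $\Pi\,\mathrm{row}_\omega=\sum_bF_{\omega,b}\otimes e_b$. This function is within $\sqrt D\,\xi$ of $\widehat{\mathrm{row}}_\omega$, which is within $\xi$ of $V_i$. Hence $\|\Lambda\,\mathrm{row}_\omega\|\le2D\xi$. Since $\|\Lambda f_u\|\le1$, Theorem 4.2 gives
$$E_i\le E_{i+1}+2KD^2\xi=E_{i+1}+\zeta/\ell.$$

The only row of level $0$ is $f$. Its estimate has squared error at most $E_1+D\xi^2\le\zeta$. As $|f|\ge\varepsilon$ everywhere, the first claim follows.

For the second claim, split $f_{ua}-f_{ua'}$ into its components in $V_{i+1}^\perp$ and in $V_{i+1}$. Both $ua$ and $ua'$ are distributed as random prefixes, so the first component has mean squared norm at most $4E_{i+1}$.

The second component has norm at most $2$. Its squared norm is therefore at most twice the sum of the absolute values of its coordinates. For $\omega=1$, the summands of (7) are $G_{b,q}(a)=\pi_i(q)\langle f_{\delta(q,a)},e_b\rangle$. By Proposition 3.5(a), the mean squared norm of this component is at most
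$$2\sum_{q,b}\mathbb E|G_{b,q}(a)-G_{b,q}(a')|\le4nD\xi.$$
Thus $\mathbb E\|f_{ua}-f_{ua'}\|^2\le4\zeta+4nD\xi$. Wherever the two residuals differ, they differ by at least $2\varepsilon$. ∎

Choose $\xi$ so that $\ell\xi\le\varepsilon/2$ and $(\zeta+nD\xi)/\varepsilon^2\le\alpha$.

> **Procedure 2: Build the automaton**
>
> 1. At level $\ell$, create an accepting sink and a rejecting sink.
> 2. For $i=\ell-1,\dots,0$:
>    - Call a *rule* a choice of $k$ tests from $L_i$, together with a map from their outcomes to the states of level $i+1$. A rule classifies all words of length $\ell-i$.
>    - Draw $\lceil n/\alpha\rceil$ random prefixes $u$ of length $i$. For $i=0$ take only the empty word.
>    - For each $u$ and each rule, estimate by sampling the probability that the rule disagrees with $v\mapsto g(uv)$. Use enough samples that all estimates are within $\alpha$ with probability at least $1-\alpha$.
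>    - For each $u$, create a state of level $i$ that follows a rule with the least estimate.
> 3. Return the automaton whose initial state is the state of level $0$.

**Lemma 5.2 (Automaton from Predictor).** *The expected error of the returned automaton is at most $7\ell\alpha$.*

*Proof.* For a target state $q$, let $d_i(q)$ be the least probability, over the new states of level $i$, of disagreeing with $q$ on a random word of length $\ell-i$. Put $d_i=\sum_q\pi_i(q)d_i(q)$. Then $d_\ell=0$, and $d_0$ is the error of the output.

Condition on the levels above $i$, and fix $q$. Take the tests used to define $\beta_i(q)$. In each of their cells of positive measure, draw a letter $a'$ from the conditioned Gaussian law. Send that cell to a new state that best approximates $\delta(q,a')$. By averaging, some rule disagrees with $q$ with probability at most
$$\beta_i(q)+\mathbb E_a\,d_{i+1}(\delta(q,a)).\tag{8}$$

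Let $\operatorname{err}(u)$ be the error of $g$ conditioned on the prefix $u$. If a sampled prefix $u$ reaches $q$ and the estimates are accurate, then $d_i(q)$ exceeds (8) by at most $2\operatorname{err}(u)+2\alpha$.

Use the first sampled prefix that reaches $q$. Given that there is one, it is distributed as a random prefix conditioned on reaching $q$. After weighting by $\pi_i(q)$ and summing, the terms $\operatorname{err}(u)$ therefore contribute in expectation at most the error of $g$, which is at most $\alpha$.

With $m=\lceil n/\alpha\rceil$, the states reached by no sampled prefix have expected mass at most
$$\sum_q\pi_i(q)(1-\pi_i(q))^m\le n/m\le\alpha.$$
Inaccurate estimates contribute at most another $\alpha$, and so do the terms $\beta_i(q)$. Altogether $\mathbb Ed_i\le\mathbb Ed_{i+1}+7\alpha$. ∎

**Theorem 5.3 (Learning Generic Automata).** *Fix $k$ and $r$. Given $n,d,\ell,\kappa,\varepsilon$ and examples with noise rate at most $(1-\varepsilon)/2$ for an $(r,\kappa)$-generic $k$-test automaton with $n$ states, Procedures 1 and 2 run in time polynomial in $n,d,\ell,\kappa,1/\varepsilon$. They return a $k$-test automaton with $O(n\ell^2/\varepsilon^2)$ states, whose error is at most $\varepsilon$ with probability at least $1-\varepsilon$.*

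*Proof.* Procedure 1 fails with probability at most $\varepsilon/2$. If it succeeds, the expected error is at most $7\ell\alpha=\varepsilon^2/2$, and Markov's inequality applies. There are at most $2+\ell\lceil n/\alpha\rceil$ states. The running time is checked in Section 6. ∎

*Proof of Theorem 2.3.* Apply Proposition 2.6 with $\varepsilon/4$, and rescale each test to have a unit normal. We may enlarge $\kappa$ so that it exceeds $nd\ell/\varepsilon$ and any given constant.

Replace every constant outside $[-\kappa,\kappa]$ by the nearer endpoint. The resulting automaton is $(r,\kappa)$-generic. It disagrees with the target on a random word with probability at most $nk\ell e^{-\kappa^2/2}$, which is below $\varepsilon/4$.

Run the learner of Theorem 5.3 with accuracy $\varepsilon/4$. It uses $\kappa^{O(1)}$ examples, so except with probability $\varepsilon/4$ the two automata agree on all of them. Adding the failure probabilities, and likewise the errors, completes the proof. ∎

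## 6. On Complexity

Every space $V_i$ has dimension at most $D$, whatever the accuracy $\xi$. Procedure 1 thus makes $\ell$ calls to Proposition 3.5, all of the same polynomial size. A basis of $V_i$ is stored as a matrix of functions of one letter, applied to the basis of $V_{i+1}$. Evaluating it on a word takes at most $\ell$ matrix-vector products. Procedure 2 examines at most $|L_i|^k\lceil n/\alpha\rceil^{2^k}$ rules for each new state.

We have treated real arithmetic as exact, but polynomially many bits suffice. The inner products needed for orthonormalization are combinations of Gaussian measures of polyhedra defined by at most $2k$ tests. Such a measure can be computed to $b$ bits in time polynomial in $b$ and the size of the tests. One passes to the span of the normals, which has bounded dimension, truncates to a box, triangulates, and integrates a Taylor polynomial of the density.

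Because of the skipping rule, orthonormalization divides only by numbers of order at least $\xi$. Over all levels, rounding errors are therefore magnified by at most the exponential of a polynomial. A polynomial number of bits makes their effect exponentially small.

We turn to the assumptions of Theorem 2.3. The *local generator assumption* [DV21, Assumption 2.1] states that for every $s>1$ there is a predicate of constant arity for which Goldreich's generator, on a random hypergraph with $m$ inputs and $m^s$ outputs, cannot be distinguished from uniform in polynomial time with advantage above $1/3$. Daniely and Vardi prove that, under this assumption, automata with at most $m$ states cannot be learned in polynomial time from uniform examples in $\{0,1\}^m$, with any efficiently evaluable hypothesis.

**Proposition 6.1 (Limits).** *Under the local generator assumption, Theorem 2.3 becomes false, even for $\nu=0$, after any one of the following changes.*

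1. *There is no perturbation, and the time is polynomial in $d,\ell,1/\varepsilon$. Here $k=c=1$ suffices.*
2. *The letters form the stationary chain $a_{i+1}=\sqrt{1-\tau^2}\,a_i+\tau g_i$, with independent standard Gaussian $g_i$, and the time may also be polynomial in $1/\tau$. Here $k=2$ and $c=3$ suffice.*
3. *A state may have $3d$ tests, with its successor computed from their outcomes by a circuit of polynomial size. Here $\ell=1$ suffices.*

*Proof.* Let $\mathcal B$ be a binary automaton with at most $m$ states, and put $d=m$.

(1) Let every state of $\mathcal B$ read the sign of the first coordinate. Convert each bit of an example into a Gaussian letter conditioned on that sign. A learner for this target gives a predictor for $\mathcal B$.

(2) Take $\ell=2m$, $\gamma=m^{-2}$ and $\sigma=\tau=m^{-5}$. At step $j\le m$, the automaton uses two tests to check that coordinate $j$ has absolute value at least $\gamma$, and rejects otherwise. At step $m+j$ it feeds the sign of coordinate $j$ to $\mathcal B$. This takes $O(m^2)$ states.

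Except with probability $e^{-\Omega(m)}$, all perturbations have length at most $2\sigma$, and all letters and vectors $g_i$ have length at most $2\sqrt m$. For large $m$, every tested quantity is then within $\gamma/3$ of its unperturbed value on $a_1$. A word that passes the first $m$ steps therefore receives the label that $\mathcal B$ gives to the sign vector of $a_1$. A random word passes with probability $1-O(1/m)$.

The reduction draws the perturbations of the first $m$ states itself. Given a labeled binary word, it draws $a_1$ with that sign vector and continues the chain. It keeps the label if the checks pass, and uses $-1$ otherwise. This simulates polynomially many examples with negligible error.

A hypothesis with error $\varepsilon$ now predicts $\mathcal B$ with error $\varepsilon+O(1/m)$. Here and in (1), the random choices of the conversion can be fixed to obtain a deterministic predictor.

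(3) Perform the $2m$ checks and the $m$ sign tests of (2) in one state, on one letter, and simulate $\mathcal B$ by a circuit. The same reduction applies. ∎

## 7. Conclusion

We have shown that, for independent Gaussian letters and a bounded number of perturbed inequalities per state, symbolic automata with polynomially many states in the dimension can be learned in polynomial time with no queries. In [MM15], giving each state its own partition is a way to keep the representation small. Here it is also the source of the learner's information: the orientation of a boundary identifies the state that uses it.

The theorem is an approximation result for words of a given length. Its output need not be minimal, and the exponents are large and depend on $k$ and $c$. We do not know whether the condition $n\le d^c$ is necessary. Proposition 6.1 excludes general circuits over many tests, but it leaves room for structured guards such as the monotone partitions of [MM15] with many corner points. It also remains open whether the same guarantee holds for linear tests on uniform Boolean vectors, where the derivatives used in Lemma 3.3 are not available.

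## References

[AD18] G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[ATV21] P. Awasthi, A. Tang, and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In *NeurIPS*, 2021.

[BCMV14] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC*, 2014.

[BESV24] A. Bhaskara, E. Evert, V. Srinivas, and A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. In *STOC*, 2024.

[BL96] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281, 1996.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

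[Che26] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[DD17] S. Drews and L. D'Antoni. Learning symbolic automata. In *TACAS*, 2017.

[DSV23] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. In *NeurIPS*, 2023.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021. arXiv:2101.08303.

[FFZ23] D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science*, 19(2), 2023.

[FVD21] M. Fornasier, J. Vybíral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 10(2), 2021.

[HHL+22] Y. Hur, J. G. Hoskins, M. Lindsey, E. M. Stoudenmire, and Y. Khoo. Generative modeling via tensor train sketching. arXiv:2202.11788, 2022.

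[HKZ12] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.

[HL26] P. Habermehl and E. Loulergue. Passive learning of symbolic automata over monotonic algebras. arXiv:2606.06050, 2026.

[JSA15] M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.

[KT08] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

[MM15] I.-E. Mens and O. Maler. Learning regular languages over large ordered alphabets. *Logical Methods in Computer Science*, 11(3:13), 2015.

[MM17] O. Maler and I.-E. Mens. A generic algorithm for learning symbolic automata from membership queries. In *Models, Algorithms, Logics and Tools*, Springer, 2017.

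[Ose11] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

[RLP19] G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. In *AISTATS*, 2019.

[SA16] H. Sedghi and A. Anandkumar. Training input-output recurrent neural networks through spectral methods. arXiv:1603.00954, 2016.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
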